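\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\bm{1}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\vv}{\bm{v}}
\newcommand{\s}{\bm{s}}
\newcommand{\TT}{\widetilde{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ideal}[1]{\langle #1\rangle}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Sat}{Sat}
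\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\Id}{Id}


\begin{document}

\title[Lattice Ideals and Binary Counters]{Lattice Ideals, Rational Linear Loops, and Binary Counters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exact loop synthesis asks for a loop whose polynomial invariants are precisely the members of a given ideal. Kenison, Kov\'acs, and Varonka construct such a loop, with a diagonal update, for every prime lattice ideal. For a non-prime lattice ideal the loop has to visit all components of the variety in turn, and a rational diagonal update visits at most two. We ask which lattice ideals become attainable when the linear update is arbitrary.

For rational or real loops without auxiliary variables we give a complete answer. A lattice ideal is the invariant ideal of such a loop if and only if it is the invariant ideal of a diagonal loop combined with a binary counter. This is a combinatorial condition on the lattice, and we decide it in polynomial time. We also list the pure difference binomials that generate the invariant ideal of such a loop. With auxiliary variables, rational loops attain every lattice ideal whose variety has dense rational points, but some of these ideals in $d$ variables require $2^{\Omega(\sqrt d)}$ program variables.
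\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A \emph{polynomial invariant} of a loop is a polynomial in the program variables that vanishes at every state the loop reaches. These polynomials form the \emph{invariant ideal} of the loop. Loop synthesis starts from an ideal $I$ and looks for a loop that has every member of $I$ as an invariant \cite{HABK,KKV}. Such a loop may satisfy further equations that were never specified. If it does not, so that its invariant ideal equals $I$, we say that it \emph{realises} $I$.

\smallskip
\noindent\textbf{Linear Loops and Lattice Ideals.}
We study linear loops
\[
\x\leftarrow\s;\ \text{while}\ \star\ \text{do}\ \x\leftarrow M\x ,
\]
where $M$ is a $d\times d$-matrix. The loop is \emph{rational} or \emph{real} if the entries of $M$ and $\s$ are. Except in Section~\ref{sec:aux}, the variables of the loop are exactly the $d$ variables of the ideal.

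Kenison, Kov\'acs, and Varonka \cite{KKV} synthesise rational loops from pure difference binomials $\x^{\bm u}-\x^{\bm w}$. They pass to the lattice ideal $I_L$ of the lattice $L$ spanned by the exponent vectors $\bm u-\bm w$, keep one irreducible component of its variety, and realise that component by a diagonal loop. They leave non-prime lattice ideals for future work.

The difficulty is easy to locate. The components of $V(I_L)$ form a finite abelian group, and this group has exponent at most $2$ if the real points are dense. A loop, however, runs through the components in a single cycle. A diagonal update acts on the group by a translation, so it reaches at most two components. Other updates can do better: Ait El Manssour et al.\ observe that a scaled rotation realises the four lines $x^2=y^2=z^2$ \cite[Example~4]{AKSW}. This suggests a question that, to our knowledge, has not been raised.
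\begin{quote}
\emph{By what mechanisms can one real linear map run through the components of a lattice variety, and which lattice ideals are realised as a result?}
\end{quote}

\begin{example}\label{ex:eight}
Let $I_1\subseteq\CC[x,y_1,\dots,y_4]$ be the lattice ideal generated by the four binomials $y_i^2-x^2$ and by $y_1y_2-y_3y_4$, $y_1y_3-y_2y_4$, $y_1y_4-y_2y_3$. Its variety consists of the eight lines
\[
(t,\ t\eps_3,\ t\eps_1\eps_3,\ t\eps_2\eps_3,\ t\eps_1\eps_2\eps_3),\qquad \eps_1,\eps_2,\eps_3\in\{\pm1\}.
\]
It is realised by the loop that starts at $(1,1,1,1,1)$ and has the update
\[
x\leftarrow 2x,\qquad
\y\leftarrow\begin{pmatrix}1&1&1&-1\\-1&-1&1&-1\\-1&1&1&1\\-1&1&-1&-1\end{pmatrix}\y .
\]
After $n$ iterations we have $t=2^n$, and the signs $\eps_1,\eps_2,\eps_3$ record the three lowest binary digits of $n$.
\end{example}

\begin{example}\label{ex:planes}
The variety of the lattice ideal $I_2=\ideal{x^2-y^2,\,z^2-w^2}$ consists of four rational planes in $\CC^4$. No real linear loop realises $I_2$.
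\end{example}

\noindent\textbf{Binary Counters.}
We prove that the counter of Example~\ref{ex:eight} is the only mechanism one ever needs. Suppose that $V(I_L)$ is parametrised by monomials in torus parameters $t_1,\dots,t_r$ and signs $\eps_1,\dots,\eps_k$. The parametrisation is \emph{layered} if, whenever a coordinate has $\eps_j$ as its last sign, all its products with signs among $\eps_1,\dots,\eps_{j-1}$ are coordinates too. We call $L$ layered if it has such a parametrisation; Definition~\ref{def:layered} makes this precise.

\begin{theorem}\label{thm:main}
For a lattice $L\subseteq\Z^d$ the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item A rational linear loop in $d$ variables realises $I_L$.
\item A real linear loop in $d$ variables realises $I_L$.
\item The lattice $L$ is layered.
\end{enumerate}
Given generators of $L$ in binary, these conditions are decidable in polynomial time.
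\end{theorem}

\noindent\textbf{Our Contributions.}
\begin{enumerate}
\item We give a procedure that recognises layered lattices and synthesises a rational loop for each of them (Section~\ref{sec:synthesis}).
\item We prove that the procedure is complete: if it rejects $L$, then no real loop in $d$ variables realises $I_L$ (Section~\ref{sec:converse}). This is the main part of the paper.
\item We determine which principal pure difference ideals are realised by rational or real loops. Apart from lattice ideals there are only six binomials, up to sign and renaming (Section~\ref{sec:principal}).
\item We show that auxiliary variables let rational loops realise every lattice ideal with dense rational points. At most $2^dd$ variables are needed, and some ideals need $2^{\Omega(\sqrt d)}$ (Section~\ref{sec:aux}).
\end{enumerate}

A lattice variety with dense rational points can have $2^{\rank L}$ components, as $L=2\Z^d$ shows. Loops attain exponentially fewer.

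\begin{corollary}\label{cor:bound}
If $L\neq0$ and a real linear loop in $d$ variables realises $I_L$, then the number of components of $V(I_L)$ is a power of two and is at most $2\rank L$. For each $k\ge1$, equality holds for some rational loop whose variety has $2^k$ components.
\end{corollary}

Related work and open problems are collected in Section~\ref{sec:discussion}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Loop Invariants}
Ideals and varieties are taken over $\CC$. For rational loops nothing changes if $\overline{\Q}$ is used instead. The \emph{orbit} of a loop is $\{M^n\s:n\in\N\}$, and the \emph{variety of the loop} is the Zariski closure of its orbit. A loop realises $I$ exactly when $I$ is radical and $V(I)$ is the variety of the loop. By a component we mean an irreducible component.

We write $\one=(1,\dots,1)$. The product $\x\cdot\y$ and the absolute value $|\x|$ are coordinatewise, and $\ideal{\x,\y}=\sum_i x_iy_i$.

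\subsection{Lattice Ideals}
The \emph{lattice ideal} of a subgroup $L\subseteq\Z^d$ is
\[
I_L=\ideal{\x^{\bm u}-\x^{\bm w}:\bm u,\bm w\in\N^d,\ \bm u-\bm w\in L}.
\]
Put $\Gamma=\Z^d/L$ and $r=d-\rank L$. Let $F=\Sat(L)/L$ be the torsion subgroup of $\Gamma$, and let $N=|F|$. The images $a_1,\dots,a_d$ of the unit vectors form a generating set $A$ of $\Gamma$. The set
\[
D=\{\x\in(\CC^*)^d:\x^{\bm u}=1\text{ for all }\bm u\in L\}
\]
is a group with character group $\Gamma$, and the character $a_i$ is the $i$th coordinate function. We regard the elements of $D$ both as points and as diagonal matrices. The identity component $T$ of $D$ is a torus of dimension $r$, and $D/T$ has character group $F$.

The ideal $I_L$ is radical, $D$ is open and dense in $V(I_L)$, and the components of $V(I_L)$ are the closures of the $N$ cosets of $T$ \cite[Section~2]{ES}. We set $D_\pm=D\cap\{\pm1\}^d$.

\begin{lemma}\label{lem:real}
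If the real points are dense in $V(I_L)$, then $D=T\cdot D_\pm$. In particular $2F=0$ and $N$ is a power of two.
\end{lemma}
\begin{proof}
Each coset of $T$ is open in $V(I_L)$, so it contains a real point $\x$. The path $|\x|^t$, $0\le t\le1$, joins $\one$ to $|\x|$ inside $D$. Hence $|\x|\in T$, and the coset contains $\x/|\x|\in D_\pm$.
\end{proof}

\subsection{Layers}
We partition $\F_2^k$ into \emph{layers} $B_0,\dots,B_k$. Here $B_0=\{0\}$, and for $j\ge1$ the layer $B_j$ consists of the $2^{j-1}$ vectors whose last non-zero entry is in position $j$.

\begin{definition}\label{def:layered}
A \emph{layered presentation} of $L$ is an isomorphism $\Gamma\cong\Z^r\times\F_2^k$, with $k\ge0$, under which $A$ is a union of sets of the form $\{\alpha\}\times B_j$. The lattice $L$ is \emph{layered} if it has a layered presentation.
\end{definition}

The element $(\alpha,b)$ corresponds to the monomial $\bm t^\alpha\bm\eps^b$ of the introduction. In Example~\ref{ex:eight} we have $A=\{1\}\times(B_0\cup B_3)$.

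In Example~\ref{ex:planes} we have $k=2$, and the cosets of $F$ split $A$ into $\{a_1,a_2\}$ and $\{a_3,a_4\}$. The unions of layers with two elements are $B_0\cup B_1$ and $B_2$, and in both the two elements differ by $(1,0)$. Since $a_1-a_2\neq a_3-a_4$, this lattice is not layered.

\subsection{Groups}
Let $G$ be a complex linear algebraic group with identity component $G^\circ$, and let $S\subseteq G$ be a torus. We use the following facts from \cite[Sections~21.3, 22.3, 16.3]{Hum}.
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} All maximal tori of $G$ are conjugate under $G^\circ$.
\item\label{G2} The centraliser of $S$ in $G^\circ$ is connected.
\item\label{G3} The normaliser and the centraliser of $S$ in $G$ have the same identity component.
\end{enumerate}
The groups $H^1$ and $H^2$ of a finite group with coefficients in a $\Q$-vector space vanish. This gives a fourth fact \cite[Sections~III.10, IV.2, IV.3]{Bro}.
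\begin{enumerate}[label=(G\arabic*),start=4]
\item\label{G4} If a group has a normal subgroup $E\cong(\R^\rho,+)$ of finite index, then each of its finite subgroups is contained in a complement of $E$.
\end{enumerate}

\section{From layered lattices to linear loops}\label{sec:synthesis}

This section proves the implication (iii)$\Rightarrow$(i) and the complexity bound in Theorem~\ref{thm:main}. We first state the procedure and then justify its steps.

\subsection*{Exact Synthesis Procedure}\mbox{}
\smallskip\hrule\smallskip
\begin{description}[leftmargin=1.5em]
\item[Input] Generators of a lattice $L\subseteq\Z^d$.
\item[Step 1] Compute $\Gamma$, $F$, and $A$. Reject unless $2F=0$ and $N\le2d$. Write $N=2^k$ and $\Gamma_k=\Gamma$.
\item[Step 2] For $j=k,\dots,1$, put $F_j=F\cap\Gamma_j$ and choose any homomorphism $\phi\colon\Gamma_j\to\F_2$ that is non-zero on $F_j$ and satisfies
\begin{equation}\label{eq:peel}
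a+(F_j\cap\ker\phi)\subseteq A\quad\text{for all }a\in A\cap\Gamma_j\text{ with }\phi(a)=1.
\end{equation}
Reject if there is none. Otherwise put $\Gamma_{j-1}=\ker\phi$ and pick $f_j\in F_j\setminus\Gamma_{j-1}$.
\item[Step 3] From the decomposition $\Gamma=\Gamma_0\oplus\ideal{f_1}\oplus\dots\oplus\ideal{f_k}$, build a block diagonal matrix $M$ with one block for each set $\{\alpha\}\times B_j$ contained in $A$.
\item[Output] The loop with update matrix $M$ and initial vector $\one$.
\end{description}
\smallskip\hrule

\subsection*{Step 1: The number of components}
This step is a Smith normal form computation, which takes polynomial time \cite{KB}. By the next lemma it rejects no layered lattice.

\begin{lemma}\label{lem:bound}
If $L$ is layered and $k\ge1$, then $N\le2\rank L$.
\end{lemma}
\begin{proof}
Since $A$ generates $\Gamma$, it contains a set $\{\alpha\}\times B_k$. These $2^{k-1}$ elements span a subspace of dimension $k$ in $\Gamma/2\Gamma$, which has dimension $r+k$. So $A$ has at least $r$ further elements, and $\rank L=d-r\ge2^{k-1}$.
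\end{proof}

Equality holds when $a_1,\dots,a_d$ list the set $\{0\}\times B_k$ and a basis of $\Z^r\times\{0\}$. Thus Corollary~\ref{cor:bound} will follow from Theorem~\ref{thm:main}.

\subsection*{Step 2: A layered presentation}
The point of this step is that no choice ever has to be revised.

\begin{proposition}\label{prop:greedy}
Suppose that $L$ passes Step~1. Whatever choices are made, Step~2 succeeds if and only if $L$ is layered, and it then yields a layered presentation. It can be carried out in polynomial time.
\end{proposition}
\begin{proof}
Suppose that Step~2 succeeds. Then $\Gamma_j=\Gamma_{j-1}\oplus\ideal{f_j}$ for every $j$, and $\Gamma_0$ is torsion-free. This identifies $\Gamma$ with $\Z^r\times\F_2^k$. Under the identification, $\Gamma_j\setminus\Gamma_{j-1}=\Z^r\times B_j$, and the cosets of $F\cap\Gamma_{j-1}$ in this set are the sets $\{\alpha\}\times B_j$. So \eqref{eq:peel} says that the presentation is layered.

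Conversely, fix a layered presentation, and let $\Gamma_j$ be any subgroup with $F_j\neq0$. Let $i$ be the largest index for which the map $(\alpha,b)\mapsto b_i$ is non-zero on $F_j$, and let $\phi$ be the restriction of this map to $\Gamma_j$. The elements of $F_j\cap\ker\phi$ lie in layers below $i$. An element $a$ with $\phi(a)=1$ lies in layer $i$ or above. Adding one of the former to $a$ therefore changes neither $\alpha$ nor the layer, and \eqref{eq:peel} holds. Hence Step~2 does not reject.

For the running time, note that $\Gamma_j$ is a direct summand of $\Gamma$. We may thus look for $\phi$ among the linear forms on $\Gamma/2\Gamma$. There are fewer than $N\le2d$ subgroups $E$ of index two in $F_j$. For each of them we require that $\phi$ be $0$ on $E$, be $1$ on $F_j\setminus E$, and be $0$ on every $a\in A\cap\Gamma_j$ with $a+E\not\subseteq A$. This is a linear system over $\F_2$ of polynomial size.
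\end{proof}

\subsection*{Step 3: The counter loop}
Let $n_1,n_2,\dots$ be the binary digits of $n\in\N$, lowest first. For $b\in\F_2^k$ consider the Walsh function
\[
w_b(n)=(-1)^{b_1n_1+\dots+b_kn_k}.
\]
Let $j\ge1$. The $2^{j-1}$ functions $w_b$ with $b\in B_j$ are orthogonal on $0\le n<2^{j-1}$, and they satisfy the recurrence $w(n+2^{j-1})=-w(n)$. So they form a basis of its solution space, which is invariant under the shift. Consequently
\[
w_b(n+1)=\sum_{b'\in B_j}(C_j)_{bb'}\,w_{b'}(n),
\quad\text{where}\quad
(C_j)_{bb'}=\frac1{2^{j-1}}\sum_{m=0}^{2^{j-1}-1}w_b(m+1)w_{b'}(m).
\]
We also put $C_0=(1)$. In this way, incrementing a counter is a linear operation on each full layer.

Let $\bm p$ be the vector of the first $r$ primes. On the variables that belong to a set $\{\alpha\}\times B_j\subseteq A$, let $M$ act by the block $\bm p^\alpha C_j$. If several variables have the same $a_i$, one of them is used in the block and the others receive the same assignment.

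\begin{proposition}\label{prop:counter}
The rational loop with update matrix $M$ and initial vector $\one$ realises $I_L$.
\end{proposition}
\begin{proof}
If $a_i=(\alpha,b)$, then $x_i$ has the value $\bm p^{n\alpha}w_b(n)$ after $n$ iterations. The presentation identifies $D$ with $(\CC^*)^r\times\{\pm1\}^k$, and the $n$th state with
\[
\bigl(p_1^n,\dots,p_r^n;\ (-1)^{n_1},\dots,(-1)^{n_k}\bigr).
\]
Let $n$ run through a residue class modulo $2^k$. The signs are then constant. The first $r$ entries fill a dense subset of $(\CC^*)^r$, since distinct primes are multiplicatively independent. Every sign pattern belongs to some residue class, so the orbit is dense in $D$.
\end{proof}

\subsection*{Output}
If the numbers $\bm p^\alpha$ are left as products of powers, the whole procedure runs in polynomial time. For $k=0$ it is the diagonal construction of \cite{GS,KKV}. For the presentation of $I_1$ given above, the blocks are $2C_0$ and $2C_3$, and we obtain the loop of Example~\ref{ex:eight}.

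\section{From linear loops to layered lattices}\label{sec:converse}

We now prove the implication (ii)$\Rightarrow$(iii) of Theorem~\ref{thm:main}. The update matrix of a given loop need not preserve $D$, and it need not have anything to do with the binomial coordinates. We first replace it by an orthogonal matrix of finite order that permutes $D_\pm$. We then read off the layers from Gram matrices along its orbit.

\subsection{Diagonalisable Updates}
Galuppi and Stanojkovski show that the unipotent part of a matrix contributes a rational normal curve to the closure of its powers \cite{GS}. The next lemma traverses this curve by a geometric progression, without enlarging the field.

\begin{lemma}\label{lem:diag}
Suppose that a loop over a field $\K\subseteq\CC$ has an invertible update matrix and that its orbit spans $\CC^d$. Then it has the same invariant ideal as a loop over $\K$ whose update matrix is invertible and diagonalisable over $\CC$.
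\end{lemma}
\begin{proof}
Write $M=M_0\exp(U)$ with commuting matrices over $\K$, where $M_0$ is diagonalisable and $U$ is nilpotent. Decompose $\s=\sum_\lambda\s_\lambda$ along the eigenspaces of $M_0$. The orbit spans, so the non-zero vectors $U^j\s_\lambda$ form a basis of $\CC^d$.

The eigenvalues generate a multiplicative group $\Lambda$ of finite rank. Hence some prime $q$ has no positive power in $\Lambda$. Let $M'$ multiply $U^j\s_\lambda$ by $\lambda q^j$, and let $\s'=\exp(U)\s$. Both are defined over $\K$, because $M'$ acts as $q^jM_0$ on the subspace $U^j\,\K[M_0]\,\s$. Put
\[
\bm z(n,y)=\sum_{\lambda,j}\frac{\lambda^ny^j}{j!}\,U^j\s_\lambda .
\]
Then $M^n\s=\bm z(n,n)$ and $M'^n\s'=\bm z(n,q^n)$. For a polynomial $P$, expand $P(\bm z(n,y))=\sum_{\mu\in\Lambda}\sum_ic_{\mu,i}\,\mu^ny^i$. The sequences $\mu^nn^i$ are linearly independent, and so are the sequences $(\mu q^i)^n$. So $P$ is an invariant of either loop exactly when all $c_{\mu,i}$ vanish.
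\end{proof}

Call a torus $S\subseteq\GL_d(\CC)$ \emph{large} for a variety $V$ if it preserves $V$ and has a dense orbit in every component.

\begin{lemma}\label{lem:structure}
Let $V$ be the variety of a real loop. Suppose that $V$ spans $\CC^d$ and has $N$ components.
\begin{enumerate}[label=(\alph*)]
\item If $V$ has no isolated point, then the update matrix is invertible.
\item If the update matrix is invertible, then a complex linear change of coordinates turns $V$ into the variety of a lattice ideal. Moreover, some real invertible matrix $M$ permutes the components in a single cycle and commutes with a large torus that contains $M^N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The orbit remains dense when $\s$ is removed. So the image of the update matrix contains $V$.

(b) By Lemma~\ref{lem:diag} we may take the real update matrix $M$ to be diagonalisable. Since the orbit spans, there are complex coordinates in which $M$ is diagonal and $\s=\one$. The invariant ideal is then $I_{L'}$, where $L'$ is the lattice of multiplicative relations among the eigenvalues \cite[Proposition~5]{KZ}. Let $D'\supseteq T'$ be the groups attached to $L'$. The powers of $M\in D'$ meet every coset of $T'$, so $M$ generates the group $D'/T'$ of order $N$. The torus $T'$ is as required.
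\end{proof}

For the rest of this section, suppose that a real loop realises $I_L$, and put $V=V(I_L)$. By Lemma~\ref{lem:real}, $N=2^k$ and $D_\pm$ acts transitively on $X=D/T$. We make two reductions.

First, \emph{we may assume that $a_1,\dots,a_d$ are distinct and that $V$ spans $\CC^d$}. Indeed, distinct characters are linearly independent. So the span of $V$ is defined by the equations $x_i=x_j$ for $a_i=a_j$. Restricting the loop to this span deletes the repeated coordinates and does not change $\Gamma$ or $A$.

Second, \emph{we may assume that the update matrix is invertible}. For $r\ge1$ this is Lemma~\ref{lem:structure}(a). Suppose that $r=0$ and the matrix is singular. Then $V=D$, and $D\setminus\{\s\}$ lies in a proper subspace, so $\s$ is not in the span of the other points of $D$. Since $D$ acts linearly and transitively on itself, the same holds for each of its points. Hence the $N$ points are linearly independent, and $d\ge N=|\Gamma|$. So $A=\Gamma$, and $L$ is layered.

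We fix a matrix $M$ as in Lemma~\ref{lem:structure}(b).

\subsection{The Symmetry Group}
Let $G=\{g\in\GL_d(\CC):gV=V\}$. This algebraic group contains $D$ and $M$, and it is stable under complex conjugation.

\begin{lemma}\label{lem:torus}
Let $S\subseteq G$ be a large torus, and let $\widetilde S$ be the identity component of its centraliser in $G$. Then $\widetilde S$ is the unique maximal torus of $G$ that contains $S$. On the dense $S$-orbit in any component, each element of $\widetilde S$ acts like an element of $S$.
\end{lemma}
\begin{proof}
Being connected, $\widetilde S$ preserves each component. It therefore preserves the unique dense $S$-orbit in that component. This orbit is isomorphic to a quotient torus of $S$, and a self-map of it that commutes with $S$ is a translation. We obtain a homomorphism of algebraic groups from $\widetilde S$ to a product of $N$ tori. It is injective because $V$ spans. So $\widetilde S$ is a torus. Every torus that contains $S$ lies in $\widetilde S$.
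\end{proof}

The torus $T$ is large. So for each coset $O\in X$ there is a homomorphism $\tau_O\colon\TT\to T$ with $t\x=\tau_O(t)\cdot\x$ for all $t\in\TT$ and $\x\in O$. Taking $\x$ real shows that $\tau_O$ commutes with complex conjugation. Together the maps $\tau_O$ embed $\TT$ in $(\CC^*)^{dN}$, and every subtorus there has a bijective monomial parametrisation. We may therefore identify
\[
\TT=(\CC^*)^\rho,\quad\text{with complex conjugation acting coordinatewise.}
\]
The algebraic automorphisms of $\TT$ are monomial maps, so they commute with complex conjugation.

Let $H$ be the normaliser of $\TT$ in $G$. It contains $D$, which centralises $T$, and $H/\TT$ is finite by \ref{G3}. The cosets $O\in X$ are the dense $\TT$-orbits in the components, so $H$ permutes them. For $h\in H$ and $O\in X$, the map $\theta(t)=\tau_{hO}(hth^{-1})$ satisfies
\begin{equation}\label{eq:affine}
h(t\cdot\x)=\theta(t)\cdot h\x\qquad(t\in T,\ \x\in O).
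\end{equation}
Since $h$ maps $O$ bijectively onto $hO$, the map $\theta$ is an automorphism of $T$.

Call $h\in H$ \emph{good} if it permutes $X$ in a single cycle, satisfies $h^N\in\TT$, and commutes with a large subtorus of $\TT$. This property is preserved under multiplication by elements of $\TT$ and under conjugation in $H$.

\begin{lemma}\label{lem:goodreal}
Some good element is a real matrix.
\end{lemma}
\begin{proof}
Let $S$ be the large torus of Lemma~\ref{lem:structure}(b). The matrix $M$ centralises $S$, so it normalises $\widetilde S$. By \ref{G1} there is $u\in G^\circ$ with $u\widetilde Su^{-1}=\TT$. Then $h=uMu^{-1}$ is good.

Since $M$ is real, both $h$ and $\bar h$ lie in $MG^\circ$. So $z=h^{-1}\bar h$ lies in $G^\circ$. For $t\in\TT$ we have
\[
\bar h\,\bar t\,\bar h^{-1}=\overline{hth^{-1}}=h\,\bar t\,h^{-1},
\]
so $z$ centralises $\TT$. By \ref{G2} and Lemma~\ref{lem:torus}, $z\in\TT$. As $z\bar z=1$, the coordinates of $z$ have modulus one, and a square root $t\in\TT$ of $z$ satisfies $z\bar t=t$. Hence $\overline{ht}=hz\bar t=ht$, and $ht$ is real and good.
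\end{proof}

\begin{proposition}\label{prop:finite}
There is a good element $g$ that maps the set $D_\pm$ onto itself, satisfies $g^{2N}=1$, and together with $D_\pm$ generates a finite $2$-group.
\end{proposition}
\begin{proof}
Let $H_\R$ be the group of real matrices in $H$. Its subgroup $\TT_+=(\R_{>0})^\rho$ is normal and has finite index. By \ref{G4}, $\TT_+$ has a finite complement $\Phi$ that contains $D_\pm$.

Let $\Phi_0\subseteq\Phi$ be the stabiliser of the coset $T$, and let $T_+$ be the set of points of $T$ with positive coordinates. For $h\in\Phi_0$ and $\x\in T$, equation \eqref{eq:affine} gives $|h\x|=\theta(|\x|)\cdot|h\one|$. So $\x\mapsto|h\x|$ defines an action of $\Phi_0$ on $T_+$, which is affine in logarithmic coordinates. The barycentre of an orbit is a fixed point $\y$.

Regard $\y$ as a diagonal matrix and replace $\Phi$ by $\y^{-1}\Phi\y$. This is again a complement that contains $D_\pm$, and now $\Phi_0\one\subseteq D_\pm$. Since $D_\pm$ is transitive on $X$, we have $\Phi=D_\pm\Phi_0$. Hence $D_\pm$ is the $\Phi$-orbit of $\one$, and $\Phi$ preserves it.

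By Lemma~\ref{lem:goodreal} and the equality $H_\R=\Phi\TT_+$, the group $\Phi$ contains a good element $g$. The power $g^N$ is a real element of finite order in $\TT$, so $g^{2N}=1$. By Sylow's theorem, a conjugate of $g$ in $\Phi$ lies in a Sylow $2$-subgroup that contains $D_\pm$. This conjugate is as required.
\end{proof}

\subsection{Gram Matrices}
Fix $g$ as in Proposition~\ref{prop:finite} and put $\x(n)=g^n\one\in D_\pm$. The points $\x(0),\dots,\x(N-1)$ represent the cosets of $T$. So $X$ carries two structures: it is an elementary abelian group, and it is a cycle of length $N$. We compare them by means of a chain of blocks, as is done for Cayley digraphs of prime power order \cite{Mor,KS}.

Let $P$ be the $2$-group generated by $g$ and $D_\pm$. There is a chain $P=P_0\supset\dots\supset P_k$, with steps of index two, in which $P_k$ is the stabiliser of the coset $T$. The orbit $X_j$ of this coset under $P_j$ has $2^{k-j}$ elements and is a block; that is, its images under $P$ partition $X$. The group $D_\pm$ acts on $X$ by all translations. So $X_j$ is a subgroup of $X$, and its images are its $2^j$ cosets. The element $g$ permutes these in a single cycle.

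The \emph{depth} $\dep(\y)$ of a point $\y\in D$ is the largest $j\le k$ with $\y T\in X_j$. For an integer $n$, let $\nu(n)$ be the largest $j\le k$ with $2^j\mid n$. We have just shown that
\begin{equation}\label{eq:depth}
\dep\bigl(\x(m)\cdot\x(n)\bigr)=\nu(m-n).
\end{equation}

A \emph{weight} is a character $\alpha$ of $T$ that is the restriction of some $a_i$. Let $\pi_\alpha$ be the projection of $\CC^d$ that keeps the coordinates of weight $\alpha$ and sets the others to zero. Expand both sides of \eqref{eq:affine}, with $h=g$, in characters of $t$. Their linear independence gives the equality of sets
\begin{equation}\label{eq:permute}
\{g\pi_\alpha\x:\alpha\text{ a weight}\}=\{\pi_\alpha g\x:\alpha\text{ a weight}\}\qquad(\x\in D).
\end{equation}
Next, let $Y\subseteq D_\pm$ be a set of representatives for $X$. Two distinct characters $a_i,a_j$ of equal weight differ by a non-trivial character of $X$. Hence
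\begin{equation}\label{eq:frame}
\sum_{\y\in Y}\sum_\alpha(\pi_\alpha\y)(\pi_\alpha\y)^{\mathsf T}=N\Id .
\end{equation}
The set $gY$ is of the same kind. So \eqref{eq:permute} and \eqref{eq:frame} give $gg^{\mathsf T}=\Id$.

Put $\vv^\alpha_n=g^n\pi_\alpha\one$. By \eqref{eq:permute}, for each $n$ the vectors $\vv^\alpha_n$ are the vectors $\pi_\beta\x(n)$ in some order. In particular they have integer entries.

\begin{lemma}\label{lem:gram}
If $\alpha\neq\beta$, then $\ideal{\vv^\alpha_m,\vv^\beta_n}=0$ for $0\le m,n<N$. For each weight $\alpha$ there are integers $c_0,\dots,c_k$ and $l\in\{0,\dots,k\}$ such that
\[
\ideal{\vv^\alpha_m,\vv^\alpha_n}=c_{\nu(m-n)}\qquad(0\le m,n<N),
\]
and such that $c_j\neq0$ if and only if $j\ge l$.
\end{lemma}
\begin{proof}
An element $t\in\TT$ commutes with $T$, hence with $\pi_\alpha$. So it multiplies $\pi_\alpha\one$ by $\alpha(\tau_T(t))$. Let $S\subseteq\TT$ be a large torus that commutes with $g$. Then $S$ acts on every $\vv_n^\alpha$ through the character $\alpha\circ\tau_T$. Since $S$ is large, $\tau_T(S)=T$, so distinct weights give distinct characters of $S$.

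Let $R_\alpha$ be the integer matrix with columns $\vv^\alpha_0,\dots,\vv^\alpha_{N-1}$. By the previous paragraph, the column spaces of these matrices form a direct sum. Equation \eqref{eq:frame} reads $\sum_\alpha R_\alpha R_\alpha^{\mathsf T}=N\Id$. Multiplying by $R_\beta$ and comparing summands, we get
\[
R_\beta R_\beta^{\mathsf T}R_\beta=NR_\beta,\qquad R_\alpha R_\alpha^{\mathsf T}R_\beta=0\quad(\alpha\neq\beta).
\]
The matrices are real, so the second identity implies $R_\alpha^{\mathsf T}R_\beta=0$. This is the first claim. The first identity shows that the rational matrix $K=R_\alpha^{\mathsf T}R_\alpha/N$ is idempotent.

Since $g^N\in\TT$ and $g^{2N}=1$, we have $\vv^\alpha_N=\eta\vv^\alpha_0$ with $\eta=\pm1$. Identify $\Q^N$ with the ring $\Q[z]/(z^N-\eta)$ through the basis $1,z,\dots,z^{N-1}$. Let $J$ be the orthogonal matrix of multiplication by $z$. Then $gR_\alpha=R_\alpha J$, and since $g$ is orthogonal, $K$ commutes with $J$. So $K$ is multiplication by the non-zero idempotent
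\[
e=\frac1N\sum_{n=0}^{N-1}\ideal{\vv^\alpha_0,\vv^\alpha_n}\,z^n .
\]

We claim that $e=\sum_{i=0}^k\gamma_iu_i$ with $\gamma_i\in\{0,\pm1\}$, where
\[
u_i=\frac{2^i}{N}\sum_{0\le n<N,\ 2^i\mid n}z^n .
\]
If $\eta=-1$, the ring is a field and $e=1=u_k$. Let $\eta=1$. Cyclotomic polynomials are irreducible over $\Q$, so $e$ takes a single value $\delta_i\in\{0,1\}$ at all roots of unity of order $2^i$. At an $N$th root of unity $\zeta$, the polynomial $u_i$ is $1$ if $\zeta^{2^i}=1$ and is $0$ otherwise. So the claim holds with $\gamma_i=\delta_i-\delta_{i+1}$, where $\delta_{k+1}=0$.

Comparing coefficients gives $\ideal{\vv^\alpha_0,\vv^\alpha_n}=c_{\nu(n)}$, where $c_j=\sum_{i\le j}\gamma_i2^i$. Such a sum vanishes only if all its terms do. So we take $l$ to be the least index with $\gamma_l\neq0$. Finally, $\ideal{\vv^\alpha_m,\vv^\alpha_n}=\ideal{\vv^\alpha_0,\vv^\alpha_{|m-n|}}$ because $g$ is orthogonal.
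\end{proof}

\subsection{Recovering the Counter}
In a counter loop, the state at time $2^{j-1}$ has only its $j$th sign changed. This tells us which presentation to use.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In view of Section~\ref{sec:synthesis}, it remains to show that $L$ is layered. For $1\le j\le k$ put $\sigma_j=\x(2^{j-1})$. By \eqref{eq:depth}, $\sigma_j$ has depth $j-1$. So the images of $\sigma_{j+1},\dots,\sigma_k$ form a basis of $X_j$.

Let $\Sigma_j\subseteq D_\pm$ be the group generated by $\sigma_{j+1},\dots,\sigma_k$, and let $\Sigma=\Sigma_0$. Then $D=T\times\Sigma$, and $\Sigma_j$ consists of the elements of $\Sigma$ of depth at least $j$. We identify $\Gamma$ with $\Z^r\times\F_2^k$ by sending $a$ to $(a|_T,b)$, where $a(\sigma_j)=(-1)^{b_j}$.

Fix a weight $\alpha$, with $c_j$ and $l$ as in Lemma~\ref{lem:gram}. Let $\kappa(\y)=\ideal{\pi_\alpha\one,\pi_\alpha\y}$ be the sum of the coordinates of weight $\alpha$. We claim that
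\begin{equation}\label{eq:kappa}
\kappa(\sigma)=c_{\dep(\sigma)}\qquad(\sigma\in\Sigma).
\end{equation}
For $\y\in D_\pm$, let $n=n(\y)$ be the index with $0\le n<N$ and $\y\in\x(n)T$. Then $\nu(n)=\dep(\y)$ and $\pi_\alpha\y=\pm\pi_\alpha\x(n)$.

Suppose that $\dep(\y)<l$. We have $\pi_\alpha\x(n)=\vv_n^\beta$ for some $\beta$. By Lemma~\ref{lem:gram}, this vector is orthogonal to $\vv_0^\alpha=\pi_\alpha\one$, whether or not $\beta=\alpha$. So $\kappa(\y)=0=c_{\dep(\y)}$.

Suppose that $\dep(\y)\ge l$. The vector $\vv_n^\alpha$ equals $\pi_\beta\x(n)$ for some $\beta$, and it is not orthogonal to $\pi_\alpha\one$. So $\beta=\alpha$. Hence there is a sign $\psi(\y)$ with
\[
\pi_\alpha\y=\psi(\y)\,\vv^\alpha_{n(\y)},\qquad\kappa(\y)=\psi(\y)\,c_{\dep(\y)},
\]
and $\psi(\y)=1$ if $\y=\x(n)$. For two points $\y,\y'\in D_\pm$ of depth at least $l$, Lemma~\ref{lem:gram} and \eqref{eq:depth} give
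\[
\psi(\y\cdot\y')\,c_{\dep(\y\cdot\y')}=\kappa(\y\cdot\y')=\ideal{\pi_\alpha\y,\pi_\alpha\y'}=\psi(\y)\psi(\y')\,c_{\dep(\y\cdot\y')}.
\]
The constant is non-zero, so $\psi$ is multiplicative. It equals $1$ on $\sigma_{l+1},\dots,\sigma_k$, hence on $\Sigma_l$. This proves \eqref{eq:kappa}.

Let $\chi_b$ be the character of $\Sigma$ given by $b\in\F_2^k$. By \eqref{eq:kappa}, the restriction of $\kappa$ to $\Sigma$ is a linear combination of the indicator functions of the groups $\Sigma_j$. The indicator function of $\Sigma_j$ is $2^{-j}\sum_b\chi_b$, where $b$ runs over $B_0\cup\dots\cup B_j$. So the coefficient of $\chi_b$ in $\kappa$ depends only on the layer of $b$. By the definition of $\kappa$, this coefficient is $1$ if $(\alpha,b)\in A$ and $0$ otherwise. Hence the presentation is layered.
\end{proof}

\section{Further results}\label{sec:further}

\subsection{A Single Binomial}\label{sec:principal}
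A pure difference binomial is \emph{canonical} if its two monomials are coprime. The binomial $x^3y-xy^3$ is not canonical and does not generate a lattice ideal, yet its ideal is realised by a rational loop \cite[Example~6.1]{KKV}. There are very few examples of this kind.

\begin{theorem}\label{thm:principal}
Let $p$ be a non-zero pure difference binomial in $d$ variables. A rational linear loop in $d$ variables realises $\ideal p$ if and only if a real one does. Up to sign and renaming of the variables, this happens exactly in the following cases.
\begin{enumerate}[label=(\alph*)]
\item $p$ is canonical, and the entries of its exponent vector have greatest common divisor $1$ or $2$.
\item $p$ is one of $x(x-y)$, $z(x-y)$, $xy(x-y)$, $x(x^2-y^2)$, $xy(x^2-y^2)$.
\item $d=1$ and $p=x(x-1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $p$ be canonical with exponent vector $\bm u$. Then $\ideal p=I_L$ for $L=\Z\bm u$ \cite[Proposition~5.5]{KKV}, and $F$ is cyclic of order $\gcd(\bm u)$. For $k\le1$ all layers are singletons. So $L$ is layered exactly when $\gcd(\bm u)\le2$, and Theorem~\ref{thm:main} applies.

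Now let $p=mq$, where $m\neq1$ is a monomial and $q$ is canonical. Suppose that a real loop realises $\ideal p$. The ideal is radical, so $m$ is square-free. If $d=1$, the orbit is a geometric progression that contains $0$ and $1$. It is therefore $1,0,0,\dots$, and this loop gives (c).

Let $d\ge2$. We use the following observation: if all components of a canonical binomial are hyperplanes through the origin, then it has the form $x^n-y^n$. Indeed, the component through $\one$ is defined by the irreducible canonical binomial of $\bm u/\gcd(\bm u)$, which must be a linear form.

The variety $V(p)$ spans $\CC^d$, has no isolated point, and has a coordinate hyperplane as a component. By Lemma~\ref{lem:structure}, all its components are hyperplanes through the origin. So $q=x^n-y^n$, and $n\le2$ because the real points are dense. By the same lemma, in suitable coordinates $V(p)$ is the variety of a lattice of rank one, hence of a canonical binomial. Applying the observation again, we see that the linear factors of $p$ span a space of dimension two. This leaves the binomials in (b).

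Conversely, in suitable rational coordinates each variety in (b) is the product of $\CC^{d-2}$ with one of the plane curves $xy=0$, $xy(x-y)=0$, $xy(x^2-y^2)=0$. These curves are the varieties of the loops that start at $(1,0)$ and send $(x,y)$ to
\[
(2y,\,2x),\qquad(2x-2y,\,2x),\qquad(x-y,\,x+y),
\]
respectively; the last loop is the one in \cite{KKV}. In each case a power of the update is multiplication by a power of $2$ greater than $1$. It therefore suffices to start the other $d-2$ variables at $1$ and multiply them by distinct odd primes.
\end{proof}

\subsection{Auxiliary Variables}\label{sec:aux}
Let $s(L)$ be the least number $s\ge d$ of variables in a rational linear loop whose invariants in the first $d$ variables form exactly the ideal $I_L$. Bounds on the number of program variables are asked for in \cite{HABK,KKV}, where the loop need only satisfy the given invariants. For the exact synthesis of lattice ideals, an exponential bound holds and no polynomial bound does.

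\begin{theorem}\label{thm:aux}
\begin{enumerate}[label=(\alph*)]
\item The number $s(L)$ is finite if and only if $2F=0$, or equivalently, the rational points are dense in $V(I_L)$. In that case $s(L)\le Nd\le2^dd$.
\item There is a constant $c>0$ such that, for all large $d$, some lattice $L\subseteq\Z^d$ with $2F=0$ has $s(L)\ge2^{c\sqrt d}$.
\end{enumerate}
\end{theorem}

The proof of (b) adapts two arguments about Boolean functions: the bound on sensitivity in terms of degree due to Nisan and Szegedy \cite{NS}, and Simon's lower bound on the size of a level set of a function of low sensitivity \cite{Sim}.

\begin{proof}
(a) If $s(L)$ is finite, the rational points are dense, and this implies $2F=0$ by Lemma~\ref{lem:real}. If $2F=0$, choose any isomorphism $\Gamma\cong\Z^r\times\F_2^k$ and add a variable for each element that is missing from a set $\{\alpha\}\times B_j$ met by $A$. There are then at most $Nd$ variables, and $k\le d$. As in Proposition~\ref{prop:counter}, the first $d$ coordinates of the counter loop run through a dense subset of $D$.

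(b) For large $d$, the Gilbert--Varshamov bound for linear codes \cite{MS} gives a subgroup $D\subseteq\{\pm1\}^d$ with $|D|\ge2^{d/6}$ whose distinct elements differ in at least $d/4$ places. We have $D=V(I_L)$ for a lattice $L\supseteq2\Z^d$.

Take a rational loop with $s$ variables whose first $d$ coordinates $\x(n)$ run through $D$. Discard the first $s$ terms. The remaining sequence takes at least $|D|-s$ values and satisfies a rational linear recurrence of order at most $s$ with non-zero constant term. As it takes finitely many values, it is periodic, say with period $Q$. So $\x(n)=\sum_\zeta\zeta^n\vv_\zeta$, where each $\zeta$ is a $Q$th root of unity of degree at most $s$ over $\Q$. Since $\varphi(m)\ge\sqrt{m/2}$, the order of each $\zeta$ is at most $2s^2$.

Encode $n\in\Z/Q\Z$ by the base-$q$ digits of $n$ modulo $q^e$, for all maximal prime powers $q^e$ dividing $Q$. This identifies $\Z/Q\Z$ with a product of sets $\{0,\dots,q_j-1\}$, where each $q_j$ is prime. Give digit $j$ the cost $\omega_j=\lceil\log_2q_j\rceil\le2\log_2q_j$. If $\zeta$ has order $m$, then $\zeta^n$ depends only on a set of digits with $\prod q_j=m$. So $\x$ is a sum of functions that each depend on digits of total cost at most
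\[
\Delta=2\log_2(2s^2).
\]

Call digit $j$ \emph{sensitive} at $n$ if some change to that digit alone changes $\x(n)$. Fix $n$, and fix one such change for each sensitive digit. For $t\in[0,1]$, make these changes independently, with probabilities $1-(1-t)^{\omega_j}$, and call the result $n'$. Let $f(t)$ be the expected fraction of places in which $\x(n')$ and $\x(n)$ differ. This fraction equals $\frac12-\frac1{2d}\ideal{\x(n'),\x(n)}$. So $f$ is a polynomial of degree at most $\Delta$, and it maps $[0,1]$ into $[0,1]$. Markov's inequality for derivatives of polynomials gives $f'(0)\le\Delta^2$. Each single change alters at least a quarter of the places, so
\begin{equation}\label{eq:sens}
\sum_{j\text{ sensitive at }n}\omega_j\le4f'(0)\le4\Delta^2 .
\end{equation}

Now let $Z\subseteq\Z/Q\Z$ be a non-empty level set of $\x$, and let $\xi$ be uniformly distributed on $Z$. If digit $j$ is not sensitive at $\xi$, then $Z$ contains the whole line through $\xi$ in direction $j$. The chain rule for the entropy $\mathrm H$ and \eqref{eq:sens} therefore give
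\begin{align*}
\log_2|Z|=\mathrm H(\xi)&\ge\sum_j\mathrm H\bigl(\xi_j\mid(\xi_i)_{i\neq j}\bigr)\\
&\ge\sum_j\Pr[j\text{ is not sensitive at }\xi]\,\log_2q_j\ \ge\ \log_2Q-4\Delta^2 .
\end{align*}
So $\x$ takes at most $2^{4\Delta^2}$ values. Thus $2^{d/6}\le s+2^{4\Delta^2}$, where $\Delta=2+4\log_2s$, and (b) follows.
\end{proof}

The varieties used in (b) are finite. Adding one unconstrained variable gives curves with the same lower bound, so the bound is not confined to loops with finite orbits.

\section{Discussion and Conclusions}\label{sec:discussion}

\noindent\textbf{Related Works.}
Prime lattice ideals are realised by diagonal loops in \cite{GS,KKV}. Other synthesis procedures use templates \cite{HABK}, treat one quadratic equation \cite{HKKV}, or allow polynomial updates \cite{BMP}. Their aim is a loop that satisfies the given invariants, and possibly others.

For exact synthesis from arbitrary varieties, Ait El Manssour et al.\ give two algorithms that run in polynomial space. One decides whether a variety is an orbit closure of a commutative group over $\overline\Q$ with a given number of generators \cite{AKSW}. The other searches for a rational loop whose entries obey a given bound on their bit size \cite{AKSV}. Neither describes which ideals are realised. Theorem~\ref{thm:main} is confined to lattice ideals, but for these it gives such a description over $\Q$, with no bound on the entries and with a polynomial-time test. The four lines of \cite[Example~4]{AKSW} are the case $A=\{1\}\times(B_0\cup B_2)$.

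Two ideas in Section~\ref{sec:converse} come from other settings. Kahle and Vill use maximal tori in the linear symmetry group of an irreducible variety to detect toric structure \cite{KV}. Morris \cite{Mor}, for odd primes, and Kov\'acs and Servatius \cite{KS}, for the prime two, characterise by wreath products the circulant digraphs of prime power order that are also Cayley digraphs of another abelian group; see also \cite[Theorem~1.4]{DM}. When $V(I_L)$ is finite, our layers are the Fourier dual of their wreath structure, and that case of Theorem~\ref{thm:main} is essentially their result for coloured digraphs. In positive dimension the symmetry group is infinite, and a symmetry may rescale and permute the weights differently on each component. Section~\ref{sec:converse} is mostly concerned with these effects.

\smallskip
\noindent\textbf{Conclusions and Future Directions.}
For lattice ideals, rational and real linear loops can do exactly what a diagonal loop with a binary counter can do. Three problems remain open. The first is to classify the realisable pure difference ideals that are neither principal nor lattice ideals. The second is to close the gap between $2^{c\sqrt d}$ and $2^dd$ in Theorem~\ref{thm:aux}. The third is to find the analogue of Theorem~\ref{thm:main} for complex constants. The answer there is different even when the rational points are dense, as our last example shows.

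\begin{example}\label{ex:complex}
The variety of the lattice ideal $I=\ideal{x^2-y^2,\,z^2-x^4}$ consists of the four parabolas $(t,t\eps_1,t^2\eps_2)$. The cosets of $F$ split $A$ into $\{a_1,a_2\}$ and $\{a_3\}$. In a layered presentation, both $a_1-a_2$ and $a_3$ would have $b_2=0$. This is impossible, because $a_1-a_2$ and $a_3-2a_1$ generate $F\cong\F_2^2$. So no real loop in three variables realises $I$.

Now put $x(n)=2^n\mathrm i^{\lfloor n/2\rfloor}$, $y(n)=(-1)^nx(n)$, and $z(n)=4^n$. The first two sequences form a basis of the solutions of $u(n+2)=4\mathrm i\,u(n)$. So these are the states of a linear loop over $\Q(\mathrm i)$. We have $y/x=(-1)^n$ and $z/x^2=(-1)^{\lfloor n/2\rfloor}$. Hence the loop visits infinitely many points of each parabola, and it realises $I$.
\end{example}

\end{document}
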